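# The Price of Unknown Boundaries in Bandit Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for tracking the best expert pay for naming the experts of a partition and for locating its boundaries. With bandit feedback, the standard bound multiplies both charges by the number $n$ of experts. We show that against an oblivious adversary the two have different prices. Suppose that the order of the experts in $k$ segments comes from a known list of $N$ orders, and that the boundaries are arbitrary. Then expected regret $\tilde O\big(\sqrt{T(n\ln N+k\sqrt n)}\big)$ is achievable over $T$ trials with losses in $[0,1]$.

For almost all lists with $N\ge Cnk\ln(nk)$, where $C$ is a constant, this bound is optimal up to logarithmic factors once it is capped by $T$ and by the usual bound $\sqrt{Tnk}$. Against an adaptive adversary the same lists save at most a logarithmic factor.

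We also assign a guessing number $G$ to every set of orders. Up to logarithmic factors, its oblivious minimax regret lies between $\min\{T,\sqrt{TG}\}$ and $\sqrt{T(k+\sqrt{nkG})}$, and both ends are attained.

**Keywords:** on-line learning, shifting, experts, bandit feedback, code length

## 1. Introduction

We study a game with $n$ experts and $T$ trials. Before play begins, an *oblivious* adversary fixes a loss $\ell_{t,i}\in[0,1]$ for every trial $t$ and expert $i$. In each trial the algorithm picks one expert, possibly at random. It suffers that expert's loss and sees no other loss.

The algorithm is compared with a *partition*, which cuts the trials into $k$ segments and assigns an expert to each. We call the sequence of these $k$ experts the *order* of the partition, and the cut points its *boundaries*. The *regret* is the expected loss of the algorithm minus the loss of the partition.

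Herbster and Warmuth (1998) analyzed this comparison when all losses are visible. Their FIXED-SHARE bound is a code length, with one part for the order and another for the boundaries. Their PROXIMITY-VARIABLE-SHARE Algorithm shortens the first part when some successions of experts are known to be likelier than others, and Vovk (1999) treated general priors. Such knowledge is natural: one may know much about which regime follows which, and nothing about when.

The same counting applies under bandit feedback. If the order belongs to a list of size $N$, there are at most $N(T+1)^{k-1}$ partitions. Running EXP4 (Auer, Cesa-Bianchi, Freund & Schapire, 2002) over them gives regret

$$O\Big(\sqrt{T(n\ln N+nk\ln T)}\Big).\tag{1}$$

The boundary term alone is as large as the bound $\tilde O(\sqrt{Tnk})$ of EXP3.S, which needs no list. So (1) assigns no value to knowledge of the order. Zheng, Luo, Diakonikolas and Wang (2019) noted this obstacle for recurring experts, and obtained improvements when the losses are sparse. Zhang (2026) removed the need to know $k$, while keeping the rate $\sqrt{Tnk}$. We know of no published bound that improves on these rates for a general list.

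Our first result is that a boundary costs $\sqrt n$, not $n$. For every known list, regret

$$\tilde O\Big(\sqrt{T(n\ln N+k\sqrt n)}\Big)\tag{2}$$

is achievable (Corollary 1). For example, let the experts lie on a circle, and let every shift advance by the same unknown step. Then $N\le n^2$. If there are at least $\sqrt n$ segments, an average segment length of $\sqrt n$ times a polylogarithmic factor gives vanishing regret per trial. This holds although the algorithm cannot try every expert even once in such a segment.

Our second result is that $\sqrt n$ is the right price. For almost every list with $N\ge Cnk\ln(nk)$, the least of (2), $\sqrt{Tnk}$ and $T$ is the minimax regret up to logarithmic factors. If the adversary may react to past plays, the price on these lists returns to $n$ (Theorem 3). We claim no optimality for shorter lists.

Our third result says which kinds of knowledge about the order help. Every set of orders has a combinatorial *guessing number* $G\le nk$. Write $G=nk/s$, let $T\ge nk$, and suppose that some order changes expert at every boundary. Up to logarithmic factors, the knowledge then divides the regret $\sqrt{Tnk}$ by at least $s^{1/4}$ and at most $s^{1/2}$ (Theorem 2). Neither exponent can be improved (Corollary 2).

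The exponent in (2) comes from the following balance. Cut each order into pieces of $m$ experts, and regard a piece as a *shortlist*. Only $k/m$ boundaries separate the pieces, and we pay $n$ for each. Inside a piece we track among $m$ experts, and pay $m$ per boundary. The sum $nk/m+mk$ is least at $m=\sqrt n$.

The difficulty is to make these two charges add. The merit of a shortlist is the performance of a tracking algorithm run on it, which one sample does not reveal. General methods for combining bandit algorithms pay polynomially in their number (Agarwal, Luo, Neyshabur & Schapire, 2017), and here that number is exponential. We instead test many experts at once and change the weights only when *exactly one* test succeeds. This recovers a polylogarithmic fraction of the available improvement, and repetition recovers the rest.

Several ingredients are borrowed. Zhang (2026) searches dyadic intervals for experts that beat a main learner. Repeated improvement of a baseline is used for learning with small memory by Peng and Zhang (2023) and by Braverman, Garg, Wang, Woodruff and Zhou (2026). Our tests use the product update of Cesa-Bianchi, Mansour and Stoltz (2007), biased toward a baseline as in Sani, Neu and Lazaric (2014). Further sources are credited where they are used.

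Section 2 fixes notation and Section 3 presents the algorithm. Sections 4 and 5 analyze it. Section 6 treats arbitrary sets of orders, and Section 7 proves the lower bounds for lists.

## 2. Preliminaries

Throughout, $n,k,T\ge2$ and $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ denote positive absolute constants. A tilde hides powers of $\ln(nkT)$.

A set of orders is a nonempty set $\mathcal W\subseteq[n]^k$ of words. A sequence $e=(e_1,\dots,e_T)$ of experts *follows* the word $w$ if the trials can be cut into $k$ consecutive segments, possibly empty, with $e_t=w_j$ on the $j$th segment.¹ If the algorithm plays $I_t$ in trial $t$, its regret against $e$ is

$$\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,e_t}).$$

We write $R_T(\mathcal W)$ for the minimax regret. The minimum is over algorithms that know $T$ and $\mathcal W$. The maximum is over fixed loss tables and sequences that follow a word of $\mathcal W$. We write $R^{\rm ad}_T(\mathcal W)$ when the losses in a trial may depend on the earlier plays. The sequence $e$ is still fixed in advance.

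A *policy of width $m$* is a sequence $\pi=(\pi_1,\dots,\pi_T)$ of shortlists $\pi_t\subseteq[n]$ with $|\pi_t|\le m$. It *covers* $e$ if $e_t\in\pi_t$ for every $t$.

A *block* is a dyadic interval $\{(u-1)\tau+1,\dots,u\tau\}$ of trials, where $\tau$ is a power of two.

We use one published lower bound (Auer et al., 2002, Theorem 5.1). For $m\ge2$ experts and $\tau$ trials, there is a distribution on loss tables under which every bandit algorithm has expected regret at least

$$\tfrac1{20}\min\{\tau,\sqrt{m\tau}\}\tag{3}$$

against the best single expert.

## 3. The Algorithm

The SHORTLIST Algorithm receives $T$, $k$ and a finite set $\Pi$ of policies of width $m$, where $1\le m\le n$. Put

$$D=mk+n\ln|\Pi|.$$

We may assume that $T$ is a power of two, by appending trials with zero losses and repeating the last shortlists. We may also assume $D\le T$, since otherwise our bound is trivial.

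The algorithm, given in Figure 1, runs $J$ *stages* side by side. Stage $j$ receives a *baseline* distribution $p_t^{j-1}$ on the experts in each trial, and produces a distribution $p_t^j$. The first baseline $p^0_t$ is uniform. Early stages have poor baselines, so they are given few trials.

A stage has one *scout* for each admissible block length. In each of its blocks, a scout tests up to $m$ experts against the baseline. A test keeps a *wealth*, which tends to grow when its expert beats the baseline.

---

**Parameters:** $\Lambda=4+\ln(2T^2)$, $\ \beta=m/n$, $\ \gamma=1/(42\Lambda^3)$, $\ J=\lceil\gamma^{-1}\ln T\rceil$, and

$$f_j=\gamma(1-\gamma)^{J-j},\qquad \eta_j=\frac1m\sqrt{f_jD/T}.$$

**Initialization:** Stage $j\in[J]$ has a scout for each power of two $\tau\le T$ with $2/\eta_j\le\tau\le f_j/(4m\eta_j^2)$. Each scout has $m$ slots and its own weights $v_\pi=1/|\Pi|$.

**Selection** (by each scout, at the first trial $t$ of each block of its length):

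1. Let $q_i$ be the fraction of the total weight held by policies with $i\in\pi_t$. Put $x_i=(q_i+\beta)/4$.
2. Pack the experts in order into the slots. Move to a new slot only when the sum of the $x_i$ in the current one would exceed 1.
3. Each slot independently picks at most one of its experts, picking $i$ with probability $x_i$. It starts a test of that expert with wealth $Y=e^{-\Lambda}$.

**Prediction:** Independently of the past, each trial is given to stage $j$ with probability $f_j$. Out of this probability, each slot of the scout of length $\tau$ gets $\eta_j^2\tau$ for a *baseline trial* and $\eta_j^2\tau$ for an *expert trial*.

In an expert trial of a running test, play the tested expert. In every other trial of stage $j$, draw from $p_t^{j-1}$. In a trial given to no stage, play expert 1.

**Test Update:** For a running test, let $z$ be the observed loss in a baseline trial of its slot, minus the observed loss in an expert trial of its slot, and 0 otherwise. Set

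$$Y\leftarrow Y\big(1+z/(\eta_j\tau)\big).$$

The test stops and *passes* if $Y\ge1$. Otherwise it stops if $Y<e^{-2\Lambda^2}$ or the block ends. A stopped test keeps its wealth.

**Weight Update** (at the end of a block): If exactly one test of the scout passed, and its expert is $i$, multiply $v_\pi$ by $1+\beta/(q_i+\beta)$ for every $\pi$ that shortlisted $i$ at the start of the block.

**Output of stage $j$:** A block is *open* until the total wealth of its tests first reaches 1. With $\delta_i$ the point mass at $i$, set

$$p_t^j=p_t^{j-1}+\frac1\Lambda\sum Y\,(\delta_i-p_t^{j-1}).$$

The sum runs over the stage's running tests in open blocks. Here $i$ is the tested expert and $Y$ is its wealth at the start of trial $t$.

*Figure 1.* The SHORTLIST Algorithm.

---

The algorithm is well defined, for four reasons.

- We have $x_i\le1/2$ and $\sum_ix_i\le m/2$. Every used slot but the last holds more than $1/2$, so $m$ slots suffice.
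- The slots of stage $j$ use probability $\sum_\tau2m\eta_j^2\tau\le f_j$.
- The stages use probability $\sum_{j=1}^Jf_j=1-(1-\gamma)^J$, which lies in $[1-1/T,1]$.
- A stage has at most $1+\log_2T\le\Lambda$ scouts, so $p_t^j$ is a distribution.

## 4. Tests and Proof Techniques

Fix a loss table and a sequence $e$ with at most $k$ segments that is covered by some $\pi^*\in\Pi$. Let

$$r_j=\mathbb E\sum_t(p_t^j\cdot\ell_t-\ell_{t,e_t}).$$

In this section we fix a stage $j$ and drop the index from $f_j$ and $\eta_j$. The *advantage* of expert $i$ in trial $t$ is $a_{t,i}=p_t^{j-1}\cdot\ell_t-\ell_{t,i}$. It lies in $[-1,1]$ and is determined before the trial is assigned. The advantage on an interval is the sum over its trials.

We split the randomness into two independent parts. The *trial coins* assign each trial, and supply a uniform number with which any draw from a baseline is made. The *selection coins* make the picks of the slots.

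Since the losses are fixed, the baseline depends only on the trial coins and on the selection coins of earlier stages. Once a scout has packed its slots for a block $I$, these coins also determine what the test of *each* expert would do if it were picked. Let $S_I$ be the set of experts whose tests would pass. The picks for $I$ are independent of $S_I$. This is where obliviousness is used.

Put $h=2\Lambda/\eta$. A block is a *witness* for expert $i$ if the advantage of $i$ is at least $h$ on the block and less than $h$ on each of its proper sub-blocks.

**LEMMA 1** *Consider a scout of length $\tau$, one of its blocks $I$, and an expert $i$.*

*(a) While the test of $i$ runs, the conditional expected increase of its wealth in trial $t$ is $\eta Ya_{t,i}$.*

*(b) Running this test adds at most $2\Lambda^2\eta\tau$ to the expected loss, compared with drawing from the baseline.*

*(c) The probability that $I$ is a witness for $i$ and $i\notin S_I$ is at most $1/(2T^2)$.*

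**Proof:** Let $\zeta=z/(\eta\tau)$. Given the past, we have $|\zeta|\le1/2$, $\mathbb E\zeta=\eta a_{t,i}$ and $\mathbb E\zeta^2\le2/\tau$. This proves (a).

The added loss in (b) is $-\eta^2\tau\,\mathbb E\sum a_{t,i}$, summed over the trials in which the test runs. The final wealth is at least $\frac12e^{-2\Lambda^2}$. Since $\ln(1+\zeta)\le\zeta$,

$$\eta\,\mathbb E\sum a_{t,i}\ge\mathbb E\ln\frac{Y_{\rm final}}{e^{-\Lambda}}\ge-2\Lambda^2,$$

which proves (b).

For (c), apply the Test Update throughout $I$ without stopping. Let $Y_u$ and $A_u$ be the wealth and the total advantage after $u$ trials of $I$. From $1/(1+\zeta)\le1-\zeta+2\zeta^2$ we see that

$$e^{-\Lambda}\,Y_u^{-1}\exp(\eta A_u-4u/\tau)$$

is a nonnegative supermartingale starting at 1. With probability at least $1-1/(2T^2)$ it stays below $2T^2$. In that case

$$\ln Y_u\ge\eta A_u-2\Lambda\qquad\text{for all }u\le\tau.$$

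Suppose also that $I$ is a witness. A proper suffix of $I$ is a union of at most $\log_2T$ proper sub-blocks, so $A_u\ge h-h\log_2T$. Hence $\ln Y_u\ge-2\Lambda\log_2T>-2\Lambda^2$ throughout the block. Finally $\ln Y_\tau\ge\eta h-2\Lambda=0$, so the test passes. ■

Call a block a *hit* if at least one of its tests passes. Hits certify that the output improves on the baseline.

**LEMMA 2** *If $H$ is the total number of hits of the stage, then*

$$r_{j-1}-r_j\ge\frac{\mathbb EH-1}{\Lambda\eta}.$$

**Proof:** The left side equals $\Lambda^{-1}\mathbb E\sum Ya_{t,i}$, summed over trials and over running tests in open blocks. By Lemma 1(a), a block contributes $1/(\Lambda\eta)$ times the expected increase of its total wealth until it closes or ends.

That total ends nonnegative, and ends at 1 or more if the block is a hit. It starts at no more than $me^{-\Lambda}$. There are fewer than $2T$ blocks, and $2Tme^{-\Lambda}\le1$ because $m\le D\le T$. ■

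Call a block $I$ *marked* if $S_I$ meets the shortlist of $\pi^*$ at the first trial of $I$. The next lemma explains the rule that exactly one test must pass.

**LEMMA 3** *If a scout has $M'$ marked blocks and $H'$ hits, then*

$$\mathbb EM'\le7\,\mathbb EH'+\frac{6n}m\ln|\Pi|.$$

**Proof:** A Weight Update multiplies the total weight by $1+q_i\beta/(q_i+\beta)\le e^\beta$, and it occurs only after a hit. So the final total weight is at most $e^{\beta H'}$.

Now fix a block $I$. Condition on all trial coins, on the selections of earlier stages, and on this scout's earlier selections. This fixes $S_I$ and the $x_i$. Let $\sigma_I$ be the conditional probability of a hit.

Suppose that $I$ is marked, and take $i\in S_I$ on the shortlist of $\pi^*$. The slots pick independently. Hence, with probability at least $x_i(1-\sigma_I)$, expert $i$ is picked and no other slot picks a member of $S_I$. In that event $\ln v_{\pi^*}$ grows by

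$$\ln\Big(1+\frac\beta{4x_i}\Big)\ge\frac\beta{6x_i},$$

where we used $\ln(1+y)\ge2y/3$ on $[0,1]$. So the expected growth in a marked block is at least $\beta(1-\sigma_I)/6$.

Weights never decrease, and $\mathbb E\sum_I\sigma_I=\mathbb EH'$. Comparing $v_{\pi^*}$ with the total weight gives

$$-\ln|\Pi|+\frac\beta6(\mathbb EM'-\mathbb EH')\le\beta\,\mathbb EH'.$$

Rearranging proves the lemma. ■

## 5. Shortlist Analysis

A baseline with large regret leaves many witnesses, and so each stage removes a fixed fraction of the regret.

**LEMMA 4** *For every stage, $\ r_j\le(1-\gamma)r_{j-1}+2\sqrt{TD/f_j}$.*

**Proof:** Scan each segment of $e$ from the left. Cut off an interval whenever the advantage of the segment's expert since the last cut reaches $2\Lambda h$. Each interval cut off, and each of the at most $k$ remainders, has advantage at most $2\Lambda h+1\le3\Lambda h$. So the expected number of intervals cut off is at least $r_{j-1}/(3\Lambda h)-k$.

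Each such interval is a disjoint union of at most $2\Lambda$ blocks. One of these has advantage at least $h$, and therefore contains a witness for the segment's expert. This gives disjoint witnesses, each of length at least $h\ge2/\eta$. At most $4m\eta^2T/f$ of them are too long to belong to a scout.

Apply Lemma 1(c) to every block of every scout, with the expert that $e$ uses in its first trial. In expectation, at most one of the remaining witnesses is unmarked. The total number $M$ of marked blocks therefore satisfies

$$\mathbb EM\ge\frac{\eta\,r_{j-1}}{6\Lambda^2}-k-\frac{4m\eta^2T}f-1.$$

Sum Lemma 3 over the at most $\Lambda$ scouts. Since $1+(k+1)/7\le\Lambda k$, we get

$$\mathbb EH-1\ge\frac{\eta\,r_{j-1}}{42\Lambda^2}-\frac{\Lambda D}m-\frac{m\eta^2T}f.$$

Lemma 2 now gives

$$r_{j-1}-r_j\ge\gamma r_{j-1}-\frac D{m\eta}-\frac{m\eta T}f.$$

Each of the last two terms equals $\sqrt{TD/f}$. No step required $r_{j-1}$ to be positive. ■

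**THEOREM 1** *Let $\Pi$ be a finite set of policies of width $m$. For every fixed loss table, and every sequence with at most $k$ segments that is covered by a policy in $\Pi$, the regret of the SHORTLIST Algorithm is at most*

$$C(\ln T)^{9/2}\sqrt{T(mk+n\ln|\Pi|)}.$$

**Proof:** Define $f_0$ by the formula for $f_j$. Then $f_{j-1}=(1-\gamma)f_j$ and $f_0r_0\le\gamma$. Also

$$\sum_{i=1}^j\sqrt{f_i}\le\frac{\sqrt{f_j}}{1-\sqrt{1-\gamma}}\le\frac{2\sqrt{f_j}}\gamma.\tag{4}$$

Multiplying Lemma 4 by $f_j$ gives $f_jr_j\le f_{j-1}r_{j-1}+2\sqrt{TDf_j}$. By (4), $f_jr_j\le\gamma+4\gamma^{-1}\sqrt{TDf_j}$. Hence

$$f_jr_{j-1}=\frac{f_{j-1}r_{j-1}}{1-\gamma}\le2\gamma+8\gamma^{-1}\sqrt{TDf_j}.$$

The trials of stage $j$ contribute $f_jr_{j-1}$ to the regret, plus the cost of the tests. A scout runs at most $mT/\tau$ tests. By Lemma 1(b), the tests of the stage cost at most $2\Lambda^3m\eta_jT=2\Lambda^3\sqrt{TDf_j}$. Trials given to no stage contribute at most 1.

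Sum over the stages, and use (4) with $f_J=\gamma$. The regret is at most

$$1+2\gamma J+(8\gamma^{-1}+2\Lambda^3)\cdot2\gamma^{-1/2}\sqrt{TD}\ \le\ \Lambda+17\gamma^{-3/2}\sqrt{TD}.\qquad■$$

**COROLLARY 1** *For every set $\mathcal W\subseteq[n]^k$ of at most $N$ orders,*

$$R_T(\mathcal W)\le C(\ln T)^5\sqrt{T(n\ln N+k\sqrt n)}.$$

**Proof:** Let $m=\lceil\sqrt n\rceil$, and cut each word into $\lceil k/m\rceil$ consecutive pieces of at most $m$ letters. A policy chooses a word and the times at which to pass from each piece to the next. It shortlists the letters of the current piece.

These policies cover every sequence that follows a word of $\mathcal W$. There are at most $N(T+1)^{k/m}$ of them. Apply Theorem 1. ■

The corollary can be read as a code-length bound. Under any prior on $[n]^k$, at most $e^B$ words have probability $e^{-B}$ or more. So for a given $B$, we obtain regret $\tilde O\big(\sqrt{T(nB+k\sqrt n)}\big)$ against all orders of code length at most $B$. For the proximity prior of Herbster and Warmuth (1998), this code length is $-\ln\lambda^0_{w_1}-\sum_{j\ge2}\ln\lambda_{w_{j-1},w_j}$.²

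## 6. Arbitrary Sets of Orders

Code length does not decide whether a set of orders helps. For instance, $\{1,2\}^k$ is exponentially large but easy. We use a different measure.

An *$m$-ary tree* is a complete rooted tree whose edges are labeled by experts, with $m$ distinct labels leaving each inner node. Let $d_m$ be the greatest depth of such a tree in which every branch spells a subsequence of some word of $\mathcal W$. The *guessing number* of $\mathcal W$ is

$$G=\max_{2\le m\le n}m\,d_m\ \le\ nk.$$

The depth $d_m$ is a version of the list dimension of Moran, Sharon, Tsubari and Yosebashvili (2023). The next proof adapts arguments of Littlestone (1988) and of Ben-David, Pál and Shalev-Shwartz (2009).

**LEMMA 5** *For $2\le m\le n$, the sequences that follow words of $\mathcal W$ can be covered by at most $(nT+1)^{d_m}$ policies of width $m$.*

**Proof:** Call a word *legal* if it is a subsequence of a word of $\mathcal W$. For legal $x$, let $d(x)$ be the greatest depth of an $m$-ary tree such that $x$ followed by any branch is legal.

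At most $m-1$ experts $i$ have $xi$ legal and $d(xi)\ge d(x)$. Otherwise their trees could be joined into one of depth $d(x)+1$. Let $\pi(x)$ consist of these experts and the last letter of $x$, if there is one.

Given $e$, start with the empty word $x$. In trial $t$, append $e_t$ to $x$ if $e_t\notin\pi(x)$, and then set $\pi_t=\pi(x)$. This policy covers $e$.

Successive appended letters differ, so they come from different segments, and $x$ stays legal. Each appended letter lowers $d(x)$, which starts at $d_m$. The policy is thus determined by at most $d_m$ pairs of a trial and an expert. ■

**THEOREM 2** *For every set $\mathcal W\subseteq[n]^k$ with guessing number $G$,*

$$\tfrac1{40}\min\{T,\sqrt{TG}\}\ \le\ R_T(\mathcal W)\ \le\ C\ln^5(nT)\sqrt{T\big(k+\sqrt{nkG}\big)}.$$

**Proof:** For the upper bound take $m=\max\{2,\lceil\sqrt{nG/k}\rceil\}$, which is at most $n$. Then

$$mk+nd_m\le mk+nG/m\le2k+2\sqrt{nkG}.$$

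Combine Lemma 5 with Theorem 1.

For the lower bound assume $G>0$, and take a tree that attains $G=md_m$. Use $U=\min\{d_m,T\}$ phases of $\lfloor T/U\rfloor\ge T/(2U)$ trials, with zero losses afterwards.

In each phase, draw losses as in (3) for the $m$ experts leaving the current node, and give the other experts loss 1. Playing one of the others cannot help the algorithm. Then descend along the edge of the phase's best expert.

This construction does not depend on the plays, and the best experts follow a word of $\mathcal W$. Summing (3) over the phases gives the claim. ■

If some word has no two equal neighbors, then $d_2\ge\lfloor k/2\rfloor$, and the term $k$ in the upper bound can be absorbed. This gives the exponents $1/4$ and $1/2$ quoted in the introduction.

A short list has a small guessing number. The $m^d$ branches of a tree of depth $d$ are distinct subsequences, so $m^d\le N\binom kd\le N(\mathrm ek/d)^d$. Either $md\le\mathrm e^2k$ or $d\le\ln N$. Therefore

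$$G\le8k+n\ln N.\tag{5}$$

## 7. Lower Bounds

We now show that a random list can keep the true word hidden for the whole game, even when the list has polynomial size. The adversary moves through the word at an unpredictable pace, and each segment reveals very little about its letter.

The pace is an unpredictable path in the sense of Benjamini, Pemantle and Peres (1998). Arias-Castro, Candès, Helgason and Zeitouni (2008) used such paths for detection lower bounds. To handle all algorithms at once we use soft covering (Wyner, 1975), with a union bound as in Goldfeld, Cuff and Permuter (2016).

Let $\kappa=1+\log_2k$ and $U\le k/\kappa$. A *pace* is a random sequence $0=\phi(0)<\phi(1)<\dots<\phi(U)$ with independent increments. The $u$th increment is uniform on $\{1,\dots,2^v\}$, where $2^v$ is the largest power of two dividing $u$. Each value of $v$ contributes at most $U$ in total, so $\phi(U)\le U(1+\log_2U)\le k$.

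**LEMMA 6** *If two independent paces agree at exactly $X$ of the indices $1,\dots,U$, then $\mathbb E\big(1+\frac1{4\kappa}\big)^X\le2$.*

**Proof:** For $u<u'$, the interval $(u,u']$ contains a multiple of a power of two that exceeds $(u'-u)/2$. So, given both paces up to $u$, they agree at $u'$ with probability at most $2/(u'-u)$.

Expand the power as a sum over sets of agreement indices. Since $\sum_{i\le U}2/i\le2\kappa$, the sets of size $s$ contribute at most $(4\kappa)^{-s}(2\kappa)^s=2^{-s}$. ■

A *gadget* with $\nu$ keys, length $\tau$ and gap $\epsilon$ is a randomized rule of the following kind. Given a key $\xi\in[\nu]$, it draws hidden variables, which include a *target* expert. It then generates $\tau$ vectors of binary losses. In each trial, given the hidden variables and the past, every expert's mean loss exceeds that of the target by an amount in $[0,\epsilon]$.

Let $\epsilon\tau\Delta$ be the sum of these excesses for the played experts, so that $\Delta\in[0,1]$. Let $y$ be the observed losses. For a uniform key, put $L(\xi)=\nu\,\mathbb P(\xi\mid y)$. The gadget is *hard* if, for a uniform key and every deterministic algorithm,

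$$\mathbb E\Delta\ge\frac12\qquad\text{and}\qquad\mathbb E\,\frac1\nu\sum_\xi L(\xi)^2\le1+\frac1{4\kappa}.\tag{6}$$

**LEMMA 7** *Let $2\le\nu\le n$ and $N\ge Cnk\ln(nk)$. With probability at least $1-1/N$, a list of $N$ independent uniform words in $[\nu]^k$ has the following property for every $U\le k/\kappa$ and every hard gadget with $\nu$ keys.*

*Choose a listed word $w$ uniformly, choose a pace $\phi$, and run $U$ independent copies of the gadget with keys $w_{\phi(1)},\dots,w_{\phi(U)}$. Then every algorithm, even one that knows the list, has expected regret at least $U\tau\epsilon/4$ against the targets.*

**Proof:** It suffices to treat deterministic algorithms. Let $\mathbb P_0$ be the law of the observations $y=(y_1,\dots,y_U)$ when the keys $\xi_1,\dots,\xi_U$ are independent and uniform. Define

$$L_u(\xi)=\frac{\mathbb P(y_u\mid y_{<u},\,\xi_u=\xi)}{\mathbb P_0(y_u\mid y_{<u})},\qquad K_u(\xi)=L_u(\xi)\,\mathbb E[\Delta_u\mid y_{\le u},\,\xi_u=\xi].$$

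Then $0\le K_u\le L_u\le n$, and $L_u$ has average 1 over $\xi$. For any nonnegative array $A=(K_u(\xi),L_u(\xi))_{u,\xi}$ and any word $w$, set

$$F_A(w)=\mathbb E_\phi\,\frac1U\sum_{u=1}^UK_u(w_{\phi(u)})\prod_{v\ne u}L_v(w_{\phi(v)}).$$

Write $A(y)$ for the array determined by $y$. Given the keys, the law of $y$ has density $\prod_uL_u(\xi_u)$ with respect to $\mathbb P_0$. So the regret in the lemma equals

$$U\tau\epsilon\cdot\mathbb E_0\,\frac1N\sum_{w\text{ listed}}F_{A(y)}(w).\tag{7}$$

*Two moments.* Let $w$ now be a fresh uniform word, independent of $y$. A pace visits distinct positions, so (6) gives

$$\mathbb E_0\mathbb E_wF_{A(y)}(w)\ge\tfrac12.\tag{8}$$

For the second moment, fix two paces and put $\Phi_u=\prod_{v\le u}L_v(w_{\phi(v)})L_v(w_{\phi'(v)})$. Condition on $y_{<u}$ and on the letters before position $\max\{\phi(u),\phi'(u)\}$. This determines $\Phi_{u-1}$ and leaves the letter at that position uniform.

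If $\phi(u)\ne\phi'(u)$, averaging over that letter turns one new factor into 1. Averaging over $y_u$ then turns the other into 1. If $\phi(u)=\phi'(u)$, the product of the two new factors has mean at most $1+1/(4\kappa)$ by (6). Since $K_u\le L_u$, Lemma 6 yields

$$\mathbb E_0\mathbb E_wF_{A(y)}(w)^2\le\mathbb E\,\Phi_U\le2.\tag{9}$$

*From a fresh word to the list.* For $X\ge0$ and $\theta>0$ we have $\mathbb Ee^{-\theta X}\le\exp(-\theta\,\mathbb EX+\theta^2\,\mathbb EX^2/2)$. Take $\theta=1/12$. For each fixed array $A$, Markov's inequality shows that

$$\frac1N\sum_{w\text{ listed}}F_A(w)\ge\mathbb E_wF_A-\frac1{24}\mathbb E_wF_A^2-\frac1{12}\tag{10}$$

fails with probability at most $e^{-N/144}$.

Consider the arrays whose entries are multiples of $1/(12U)$ in $[0,n]$. Over all $U$ there are at most $k(13nk)^{2nk}$ of them. For large $C$, with probability at least $1-1/N$ the list satisfies (10) for all of them. This event does not refer to the gadget or to the algorithm.

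Round $A(y)$ down to such an array. This does not increase $F$ or its second moment. It lowers $\mathbb E_wF$ by at most $1/12$, because each term of that mean is a product of $U$ averages in $[0,1]$, each lowered by at most $1/(12U)$. By (8), (9) and (10), the expectation in (7) is at least

$$\frac12-\frac1{12}-\frac2{24}-\frac1{12}=\frac14.\qquad■$$

To verify the second condition in (6), we use the following criterion.

**LEMMA 8** *Suppose that $\mathbb P(y\mid\xi)=Z_\xi(y)\,\mathbb Q(y)$ for some law $\mathbb Q$, under which the $Z_\xi$ are uncorrelated and have average variance $V$. Then $\mathbb E\frac1\nu\sum_\xi L(\xi)^2\le1+4V$.*

**Proof:** Let $\bar Z$ be the average of the $Z_\xi$. Then $L(\xi)=Z_\xi/\bar Z$, and

$$\mathbb E\,\frac1\nu\sum_\xi L(\xi)^2-1=\mathbb E_{\mathbb Q}\,\frac{\sum_\xi(Z_\xi-\bar Z)^2}{\nu\bar Z}.$$

The event $\bar Z\ge1/2$ contributes at most $2V$. On its complement the integrand is at most $\nu\bar Z\le\nu/2$. By Chebyshev's inequality, the complement has probability at most $4V/\nu$. ■

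An oblivious adversary hides the target among decoys. They must be rare enough to be hard to find, yet common enough that a good expert, once found, is unlikely to be the target. These requirements meet at about $\sqrt n$ decoys. This is the case $g=1$ below; larger $g$ is used in Corollary 2.

**LEMMA 9** *Let $n\ge256\kappa$, let $g$ divide $n$, and put $\alpha=\sqrt{\kappa/(ng)}$. For every $\tau$ there is a hard oblivious gadget with gap*

$$\epsilon=\min\{1/4,\ (3072\,\alpha\tau)^{-1/2}\}.$$

*Its keys are $n/g$ disjoint groups of $g$ experts, and the target belongs to the group named by the key.*

**Proof:** Choose the target uniformly from the group and declare it *good*. Declare every other expert good independently with probability $\alpha$. Losses are independent Bernoulli variables, with mean $1/2-\epsilon$ for good experts and $1/2$ for the others. Note that $1/n\le\alpha\le1/16$.

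Let $\mathbb Q$ be the law in which every expert is good independently with probability $\alpha$. The likelihood ratio for target $i$ is

$$Z_i=\mathbb Q(i\text{ is good}\mid y)/\alpha\ \le\ 1/\alpha.$$

Under $\mathbb Q$ it evolves as a martingale that moves only when $i$ is played. Hence the $Z_i$ are uncorrelated.

When $i$ is played, the expected increase of $-\ln Z_i$ is the relative entropy from a Bernoulli law with mean in $[1/2-\epsilon,1/2]$ to one with mean $1/2-\epsilon$. This is at most $\epsilon^2/(1/4-\epsilon^2)\le6\epsilon^2$. Thus $\sum_i\mathbb E_{\mathbb Q}(Z_i-1-\ln Z_i)\le6\epsilon^2\tau$. Since $z-1-\ln z\ge(z-1)^2/(2\max\{1,z\})$,

$$\sum_i\operatorname{Var}_{\mathbb Q}Z_i\le\frac{12\epsilon^2\tau}\alpha\le\frac1{256\alpha^2}.\tag{11}$$

The likelihood ratio of a key is the average of the $Z_i$ in its group. These averages are uncorrelated, and their average variance is at most $1/(256\alpha^2ng)=1/(256\kappa)$. Lemma 8 gives the second condition in (6).

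Bound (11) also holds at every earlier trial. So the $\mathbb Q$-probability of playing a good expert in a given trial is at most

$$\alpha+\alpha\,\mathbb E_{\mathbb Q}\max_i|Z_i-1|\le\alpha+\tfrac1{16}\le\tfrac18.$$

Under a uniform key, the joint law of the good set and the observations has density $(\text{number of good experts})/(\alpha n)$ with respect to $\mathbb Q$. This density has second moment at most 2. By the Cauchy–Schwarz inequality, a good expert is played with probability at most $1/2$. Hence $\mathbb E\Delta\ge1/2$. ■

An adaptive adversary needs no decoys, because it can withdraw the advantage before it is noticed. This device is in the spirit of Marinov and Zimmert (2021).

**LEMMA 10** *Let $n\ge16$ and $b=\lceil16\tau/n\rceil$. There is a hard adaptive gadget of length $\tau$ and gap $\epsilon=(128\kappa b)^{-1/2}$, with $n$ keys, whose target equals its key.*

**Proof:** The target has Bernoulli losses of mean $1/2-\epsilon$ until it has been played $b$ times. All other losses are fair coins.

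Let $\mathbb Q$ be the law with fair coins only. The likelihood ratio $Z_i$ is a product of factors $1\pm2\epsilon$, one for each of the first $b$ plays of $i$. These ratios are uncorrelated, and

$$\operatorname{Var}_{\mathbb Q}Z_i\le(1+4\epsilon^2)^b-1\le\frac1{16\kappa}.$$

Lemma 8 gives the second condition in (6).

A trial has excess $\epsilon$ unless the target is played in it or has already been played $b$ times. Under $\mathbb Q$, with an independent uniform target $i$, this exception has probability at most $1/n+\tau/(nb)\le1/8$. The density $Z_i$ has second moment at most 2. So the true probability is at most $1/2$, and $\mathbb E\Delta\ge1/2$. ■

**THEOREM 3** *Let $N\ge Cnk\ln(nk)$, and let $\mathcal W$ consist of $N$ independent uniform words in $[n]^k$. With probability at least $1-3/N$, for all $T$,*

$$R_T(\mathcal W)\ge\frac c{\ln(nk)}\min\Big\{T,\ \sqrt{Tnk},\ \sqrt{T(n\ln N+k\sqrt n)}\Big\},\tag{12}$$

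$$R_T^{\rm ad}(\mathcal W)\ge\frac c{\ln(nk)}\min\big\{T,\ \sqrt{Tnk}\big\}.\tag{13}$$

**Proof:** Suppose first that $n\ge256\kappa$. Take $U=\min\{T,\lfloor k/\kappa\rfloor\}$ and $\tau=\lfloor T/U\rfloor$, with zero losses after trial $U\tau\ge T/2$. The targets in Lemma 7 follow a word of $\mathcal W$. The gadget of Lemma 9 with $g=1$ gives

$$R_T(\mathcal W)\ge c\min\big\{T,\sqrt{TU/\alpha}\big\}\ge\frac{c'}\kappa\min\Big\{T,\sqrt{Tk\sqrt n}\Big\}.\tag{14}$$

The gadget of Lemma 10 has $b\le1+16T/(nU)$. It gives regret at least $c\,\kappa^{-1/2}\min\{T,\sqrt{TnU}\}$, which implies (13).

Now suppose that $n<256\kappa$. A uniform word has at least $(k-1)/2$ unequal neighboring pairs with probability at least $1/2$. So, except with probability $2^{-N}$, some listed word has $k/8$ disjoint such pairs, and $d_2\ge k/8$. Theorem 2 then implies (13) and the final bound in (14).

It remains to obtain the term $n\ln N$. Let $d$ be the largest integer with $d\le k$ and $n^d\le N/(2\ln N)$. For large $C$ we have $d\ge1$ and $N/(2\ln N)\ge\sqrt N$. Hence $d\ge\min\{k,\ln N/(4\ln n)\}$.

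Every word of length $d$ is a prefix of a listed word, except with probability $n^de^{-N/n^d}\le1/N$. In that case $G\ge nd$. The larger of (14) and the lower bound of Theorem 2 gives (12). ■

Corollary 1 and EXP3.S match (12) and (13) up to logarithmic factors. Finally, we show that no function of $n$, $k$, $T$ and $G$ can close the gap in Theorem 2.

**COROLLARY 2** *Let $256\kappa\le n\le k$ and $T\ge nk$. Let $g$ divide $n$, with $2\le g\le n/2$. There are two subsets of $[n]^k$, both with $G=\tilde\Theta(gk)$, whose oblivious minimax regrets are*

$$\tilde\Theta\big(\sqrt{TG}\big)\qquad\text{and}\qquad\tilde\Theta\Big(\sqrt{T\sqrt{nkG}}\Big).$$

**Proof:** The first set is $[g]^k$. It has $G=gk$, and EXP3.S on $g$ experts matches the lower bound of Theorem 2.

For the second, split the experts into $n/g$ groups of size $g$. Take a list of $N=\lceil Cnk\ln(nk)\rceil$ words over the groups that satisfies Lemma 7. Allow each letter to be replaced by any member of its group. Then $d_g\ge k$, so $G\ge gk$.

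Writing each group out in full gives $N$ words of length $gk$ that contain all the allowed orders as subsequences. By (5), $G\le8gk+n\ln N=\tilde O(gk)$.

Lemmas 7 and 9, with $U=\lfloor k/\kappa\rfloor$, give regret $\tilde\Omega\big(\sqrt{Tk\sqrt{ng}}\big)$. The upper bound of Theorem 2 matches this. ■

## 8. Conclusion

With all losses visible, the order and the boundaries of a partition are paid for at the same rate. With bandit feedback and an oblivious adversary, a nat of the order costs $n$ and a boundary costs $\sqrt n$, up to logarithmic factors. Both prices are necessary for almost all sufficiently long lists. On those lists an adaptive adversary raises the second price to $n$.

Three questions remain. Our lower bound needs about $nk\ln(nk)$ orders, and we have not determined how the price of a boundary depends on $N$ below that size. The algorithm must be given $k$ and a bound on the code length, and we do not know how far this can be avoided. Finally, its constants and logarithmic factors are large, and a practical algorithm with the same guarantee has yet to be found.

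## Notes

1. Here $k$ counts segments, whereas Herbster and Warmuth (1998) count shifts. Since segments may be empty, a partition may skip experts in its order.
2. As written, each scout keeps one weight per policy. The results bound regret, and we make no claim of computational efficiency.
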